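# A short proof of the dynamic programming equation for ergodic control under partial observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Borkar and Budhiraja (Stochastic Process. Appl. 112 (2004) 79) gave a dynamic programming equation for the ergodic control of a partially observed Markov chain in Euclidean space. We give an elementary, self-contained proof of their theorem that uses no pseudo-atom, no coupling time and no compactness of the set of control processes. We assume a bounded, continuous, positive transition density, a compact control space, a bounded continuous cost and their two Liapunov inequalities. Their two other hypotheses are not needed. The solution is weakly continuous on sets of laws with bounded Liapunov moment, and an example shows that this restriction cannot be removed.

## 1. Introduction

Theorem 4.1 of Borkar and Budhiraja (2004) states that, for a positive transition density and under Liapunov conditions, the separated ergodic control problem has a dynamic programming equation which identifies the optimal cost and the optimal stationary controls. Their argument places two controlled chains on one probability space and splits the pair to create a pseudo-atom. It then bounds two moments of the hitting time of that atom, building on Borkar (2003). Equicontinuity comes from a further weak convergence argument on the space of wide sense admissible controls. The purpose of this note is to replace these constructions by one estimate.

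Earlier results on the equation include Platzman (1980) for finite models and Runggaldier and Stettner (1994) under a uniform positivity condition. The coupling method appears in Borkar (2000), with a correction in Borkar (2007). Hsu et al. (2006) and Hsu (2026) treat finite state spaces using concavity of the value function. Demirci et al. (2024) treat compact state spaces under a contraction condition on the filter. In the present setting the state space is not compact, the density has no uniform lower bound, and the solution can be unbounded.

Our estimate is the following. Let $\bar V_\alpha$ be the renormalized discounted value function, $w(\pi)$ the square root of the Liapunov moment of $\pi$, and $N_\alpha=\sup|\bar V_\alpha|/w$. Then, in the total variation norm,

$$|\bar V_\alpha(\mu)-\bar V_\alpha(\nu)|\le C(1+N_\alpha)\,(w(\mu)+w(\nu))\,\|\mu-\nu\|^{1/24}.$$

Together with concavity this gives $N_\alpha\le C+N_\alpha/2$. The same inequality therefore yields both boundedness and equicontinuity. Hypotheses (5) and (10) of Borkar and Budhiraja (2004) are never used, and only textbook facts are quoted.

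Several ingredients are borrowed. The use of two copies of the hidden path in Lemma 3.1 is adapted from the filter stability work of Kleptsyna and Veretennikov (2008) and Douc et al. (2009). The use of concavity at a minimizing law in Lemma 4.1 follows the finite state literature, in particular Hsu et al. (2006). Renormalizing by an infimum is as in Schäl (1993), and the final verification argument is standard. To our knowledge, the new steps are the three-horizon argument in Lemma 3.1 and the self-improving estimate above.

Section 2 describes the model and Section 3 proves the estimate. Section 4 deduces the theorem. We work in discrete time throughout.

## 2. The control problem

The state space is $S=\mathbb R^d$ with Lebesgue measure $\lambda$. The observation space $W$ is Polish and carries a probability measure $\eta$. The control space $U$ is compact metric. We write $\mathscr P(S)$ for the probability measures on $S$ with the weak topology, $\pi(g)=\int g\,d\pi$, and $\|\mu-\nu\|=\sup_{|g|\le1}|\mu(g)-\nu(g)|$.

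Let $X_n,Y_n,Z_n$ be the state, observation and control, and let $\mathscr F_n$ be their joint history. Given $\mathscr F_n$, the pair $(X_{n+1},Y_{n+1})$ has law

$$\varphi(X_n,Z_n,z,y)\,\lambda(dz)\,\eta(dy),\tag{1}$$

where $\varphi$ is bounded, continuous and strictly positive. For a given $k\in C_b(S\times U)$, the cost to be minimized is

$$\limsup_{n\to\infty}\frac1n\sum_{m<n}E[k(X_m,Z_m)].\tag{2}$$

After an affine change we may assume $0\le k\le1/2$. Put $\bar k(\pi,u)=\pi(k(\cdot,u))$ and

$$q_{\pi,u}(z,y)=\int\varphi(x,u,z,y)\,\pi(dx),\qquad \bar q_{\pi,u}(y)=\int q_{\pi,u}(z,y)\,\lambda(dz).$$

Let $F(\pi,u,y)$ be the law with density $q_{\pi,u}(\cdot,y)/\bar q_{\pi,u}(y)$.

We minimize over the wide sense admissible controls of Borkar and Budhiraja (2004), which may use the observations so far and extraneous randomization. We need only their basic properties. First, (1) holds. Second, for a fixed control the law of the process is linear in the law $\pi_0$ of $X_0$. Third, the conditional law $\pi_n$ of $X_n$ given $\mathscr G_n=\sigma(Y_m,Z_m,\ m\le n)$ satisfies $\pi_{n+1}=F(\pi_n,Z_n,Y_{n+1})$. Thus $\{\pi_n\}$ is a controlled Markov chain with kernel

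$$\phi g(\pi,u)=\int g(F(\pi,u,y))\,\bar q_{\pi,u}(y)\,\eta(dy).$$

A *policy* is a control for which each $Z_n$ is a Borel function of $Y_1,\dots,Y_n$.

Let $P_u$ be the transition operator of the state under the control value $u$. We assume that there are continuous functions $\mathscr V,\hat{\mathscr V}$ tending to $\infty$ at infinity, constants $\varepsilon_0,b>0$ and a closed ball $B$ such that, for all $u$,

$$P_u\mathscr V\le\mathscr V-\varepsilon_0+bI_B,\qquad P_u\hat{\mathscr V}\le\hat{\mathscr V}-\mathscr V+bI_B.\tag{3}$$

These are conditions (8) and (9) of Borkar and Budhiraja (2004), applied to constant controls.

Let $\mathscr P_0(S)=\{\pi:\pi(\hat{\mathscr V})<\infty\}$. This is the union of the compact sets $\mathscr K_r=\{\pi:\pi(\hat{\mathscr V})\le r\}$. We write $C(\mathscr P_0(S))$ for the functions that are continuous on every $\mathscr K_r$. Remark (i) in Section 4 explains why continuity must be understood in this way.

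**Lemma 2.1.** *Without changing the family $\{\mathscr K_r\}$, we may assume that $\varepsilon_0=1$ and $1\le\mathscr V\le\hat{\mathscr V}^{1/2}$. Then, for all small $\varepsilon>0$, the function $\mathscr V_\varepsilon=\mathscr V\wedge\varepsilon\hat{\mathscr V}$ and the compact set $K_\varepsilon=\{\mathscr V\le1/\varepsilon\}$ satisfy*

$$P_u\mathscr V_\varepsilon\le\mathscr V_\varepsilon-I_{K_\varepsilon^c}+b\varepsilon.\tag{4}$$

**Proof.** Replace the two functions by $(\mathscr V+a)/\varepsilon_0$ and $2(\hat{\mathscr V}+a)/\varepsilon_0$, with $a$ so large that both are at least 1. After enlarging $B$ and $b$, (3) holds with $\varepsilon_0=1$.

Now put $s=(2\hat{\mathscr V})^{1/2}$. At a point outside $B$ where $s\le\mathscr V$, Jensen's inequality gives $(P_us)^2\le s^2-2s\le(s-1)^2$. So the pair $(\mathscr V\wedge s,\ s^2)$ satisfies (3) with a larger $b$, which proves the first claim.

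For (4), take $\varepsilon$ so small that $\varepsilon\hat{\mathscr V}\le\mathscr V$ on $B$. Use the second inequality of (3) where $\varepsilon\hat{\mathscr V}\le\mathscr V$, and the first elsewhere. $\square$

From now on we use this normalization and set $w(\pi)=\pi(\hat{\mathscr V})^{1/2}$. Under any control,

$$1\le\pi(\mathscr V)\le w(\pi),\qquad E[w(\pi_n)^2]\le w(\pi_0)^2+bn.\tag{5}$$

In particular, a filter started in $\mathscr P_0(S)$ stays there a.s.

Finally, $(\pi,u)\mapsto q_{\pi,u}$ is continuous into $L^1(\lambda\otimes\eta)$ by Scheffé's theorem. Take one filter step from each of $(\pi,u)$ and $(\pi',u')$, with the two observations maximally coupled. In the obvious notation, the resulting laws satisfy

$$E\|\pi_1-\pi_1'\|\le\int\bar q\,\|F-F'\|\,d\eta+\|\bar q-\bar q'\|_1\le3\|q_{\pi,u}-q_{\pi',u'}\|_1,\tag{6}$$

because $\bar q\|F-F'\|\le\|\bar qF-\bar q'F'\|+|\bar q-\bar q'|$. Hence $\phi$ maps bounded continuous functions to bounded continuous functions.

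## 3. The vanishing discount limit

For $\alpha\in(0,1)$, let $V_\alpha(\pi)$ be the infimum of $E\sum_n\alpha^nk(X_n,Z_n)$ when $\pi_0=\pi$. By the usual contraction argument, $V_\alpha$ is the bounded continuous solution of

$$V_\alpha(\pi)=\min_u\,[\bar k(\pi,u)+\alpha\,\phi V_\alpha(\pi,u)].\tag{7}$$

A function that is Borel in $\pi$ and continuous in $u\in U$ has a Borel minimizer (Wagner, 1977). Such a minimizer in (7) gives an optimal policy.

It follows that $V_\alpha$ is an infimum, over policies, of linear functions $\pi\mapsto\pi(J)$ with $0\le(1-\alpha)J\le1/2$. So it is concave, and $\phi V_\alpha(\pi,u)\le V_\alpha(\pi P_u)$. By (7),

$$V_\alpha(\pi)\le1+V_\alpha(\pi P_u)\quad\text{for all }u.\tag{8}$$

Define

$$m_\alpha=\inf_{\pi\in\mathscr P_0(S)}[V_\alpha(\pi)+\pi(\mathscr V)],\qquad\bar V_\alpha=V_\alpha-m_\alpha,\qquad N_\alpha=\sup_{\mathscr P_0(S)}\frac{|\bar V_\alpha|}{w}.$$

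Each $N_\alpha$ is finite, and $(1-\alpha)m_\alpha$ is bounded in $\alpha$. Below, $C$ denotes constants that depend only on the model. They do not depend on $\alpha$, the control or the initial law.

We first show that, given the observations, the present state says little about the initial one.

**Lemma 3.1.** *Let $X_0$ have law $\nu\in\mathscr P_0(S)$, let $R\ge w(\nu)$ be an integer, and let $f:S\to[0,2]$ be Borel. Under any policy, the variables*

$$d_n=E[f(X_0)\mid X_n,\mathscr G_n]-E[f(X_0)\mid\mathscr G_n]$$

*satisfy $E|d_{Rt^5}|\le Ct^{-6}$ for all integers $t\ge2$.*

**Proof.** *Step 1: most steps are good.* Fix $\varepsilon\le1/(8b)$ for which (4) holds. By Prohorov's theorem there is a compact $D\subset S\times W$ to which (1) gives probability at least $7/8$ whenever $X_n\in K_\varepsilon$. Call step $i$ *good* if $X_i\in K_\varepsilon$ and $(X_{i+1},Y_{i+1})\in D$, and *bad* otherwise. With $\zeta_i=I\{\text{step }i\text{ is bad}\}-1/4$, (4) gives

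$$E[\zeta_i+\mathscr V_\varepsilon(X_{i+1})\mid\mathscr F_i]\le\mathscr V_\varepsilon(X_i).$$

Put

$$A_n=\Big(\sum_{i<n}\zeta_i\Big)^+,\qquad M_n=A_n^2+2A_n\mathscr V_\varepsilon(X_n)+2\hat{\mathscr V}(X_n).$$

We have $A_{n+1}^2\le A_n^2+2A_n\zeta_n+1$ and $A_{n+1}\le A_n+1$. Also $P_u(\mathscr V_\varepsilon+\hat{\mathscr V})\le\hat{\mathscr V}-1+2b$ by (3). Hence

$$E[M_{n+1}\mid\mathscr F_n]\le M_n+4b,\qquad EM_0\le2R^2.$$

For an integer $s\ge1$, let $\Gamma_s$ be the event that at least a third of the first $Rs$ steps are bad. On $\Gamma_s$ we have $M_{Rs}\ge(Rs/12)^2$. Since $EM_{Rs}\le CR^2s$, this gives $P(\Gamma_s)\le C/s$. For $s<s'$, conditioning on $\mathscr F_{Rs}$ gives

$$P(\Gamma_s\cap\Gamma_{s'})\le\frac{EM_{Rs}+4bRs'P(\Gamma_s)}{(Rs'/12)^2}\le C\Big(\frac{s}{s'^2}+\frac1{ss'}\Big).\tag{9}$$

*Step 2: exchanging two paths.* Let $n=Rt^5$. Let $(X_i')_{i\le n}$ be a conditionally independent copy of $(X_i)_{i\le n}$ given $\mathscr G_n$. Let $\chi_i$ indicate that step $i$ is good for both paths, and put $L=\sum_{i<n}\chi_i$.

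Fix the observations, and with them the controls. Then $d_n$ is a function of $X_n$. Write $g(X_n)$ for its sign and put

$$\Xi=(f(X_0)-f(X_0'))\,(g(X_n)-g(X_n')).$$

Then $|\Xi|\le4$ and

$$E[\Xi\mid\mathscr G_n]=2\operatorname{Cov}(f(X_0),g(X_n)\mid\mathscr G_n)=2E[\,|d_n|\mid\mathscr G_n].$$

By Bayes' formula, the conditional density of the two paths with respect to $(\nu\otimes\lambda^n)^{\otimes2}$ is proportional to $\prod_{i<n}\Theta_i$, where

$$\Theta_i=\varphi(x_i,Z_i,x_{i+1},Y_{i+1})\,\varphi(x_i',Z_i,x_{i+1}',Y_{i+1}).$$

Choose $0<c<\min_{K_\varepsilon\times U\times D}\varphi$ and put $\theta=1-c^2/\|\varphi\|_\infty^2\in(0,1)$. Then

$$0\le\Theta_i-c^2\chi_i\le\theta^{\chi_i}\Theta_i.$$

In the integral of $\Xi\prod_i\Theta_i$, replace $\Theta_i$ by $\Theta_i-c^2\chi_i$ for $i=0,\dots,n-1$ in turn. No replacement changes the integral. Indeed, the integrand subtracted has $c^2\chi_i$ as its $i$th factor. Exchanging $(x_{i+1},\dots,x_n)$ with $(x_{i+1}',\dots,x_n')$ preserves each of its $n$ factors and reverses the sign of $\Xi$, so it integrates to zero. Taking absolute values after the last replacement, we obtain

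$$E|d_n|\le2E[\theta^L].\tag{10}$$

*Step 3: three horizons.* Consider $s=t^2,t^4,t^5$. If for one of these values neither path belongs to $\Gamma_s$, then $L\ge t^2/3$. Otherwise one of the two paths belongs to $\Gamma_s$ for two of the three values. The paths have the same joint law with the observations, so by (9) this has probability at most $Ct^{-6}$. Thus (10) gives

$$E|d_n|\le2\theta^{t^2/3}+Ct^{-6}\le Ct^{-6}.\qquad\square$$

A single horizon would give only the rate $1/n$. Three give the summable rate $n^{-6/5}$, which the next proof needs.

**Lemma 3.2.** *For all $\mu,\nu\in\mathscr P_0(S)$ and $\alpha\in(0,1)$,*

$$|V_\alpha(\mu)-V_\alpha(\nu)|\le C(1+N_\alpha)\,(w(\mu)+w(\nu))\,\|\mu-\nu\|^{1/24}.\tag{11}$$

**Proof.** Suppose first that $\mu\le2\nu$. Put $f=d\mu/d\nu$ and $R=\lceil w(\nu)\rceil$. Start the chain from $\nu$ and use the optimal policy given by (7). Let $n_0=0$ and $n_j=32^jR$ for $j\ge1$, and set

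$$\Delta_j=\sum_{n_j\le n<n_{j+1}}\alpha^nk(X_n,Z_n)+\alpha^{n_{j+1}}V_\alpha(\pi_{n_{j+1}})-\alpha^{n_j}V_\alpha(\pi_{n_j}).$$

By (7), $E[\Delta_j\mid\mathscr G_{n_j}]=0$. The partial sums of the $\Delta_j$ converge boundedly to $\sum_n\alpha^nk(X_n,Z_n)-V_\alpha(\nu)$. Running the same policy from $\mu$ multiplies the law of the process by $f(X_0)$. Therefore

$$V_\alpha(\mu)-V_\alpha(\nu)\le\sum_jE[f(X_0)\Delta_j]=\sum_jE[d_{n_j}\Delta_j].\tag{12}$$

The equality holds because $X_0$ and $\Delta_j$ are conditionally independent given $(X_{n_j},\mathscr G_{n_j})$, and $E[\Delta_j\mid\mathscr G_{n_j}]=0$.

Put $a_j=32^jE|d_{n_j}|$. Since $E[d_{n_j}\mid\mathscr G_{n_j}]=0$, we may drop the last term of $\Delta_j$ in $E[d_{n_j}\Delta_j]$ and replace $V_\alpha$ by $\bar V_\alpha$ in the middle term. The Cauchy–Schwarz inequality, (5) and $|d_n|\le2$ then give

$$E[d_{n_j}\Delta_j]\le n_{j+1}E|d_{n_j}|+N_\alpha\,(2E|d_{n_j}|)^{1/2}(R^2+bn_{j+1})^{1/2}\le CR\,(a_j+N_\alpha a_j^{1/2}).$$

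Lemma 3.1 with $t=2^j$ gives $E|d_{n_j}|\le C\,64^{-j}$, the case $j=0$ being trivial. We also have $E|d_n|\le2E|f(X_0)-1|=2\|\mu-\nu\|$. The geometric mean of these bounds, with weights $11/12$ and $1/12$, gives

$$a_j\le C\,2^{-j/2}\|\mu-\nu\|^{1/12}.$$

Summing in (12), we find

$$V_\alpha(\mu)-V_\alpha(\nu)\le C(1+N_\alpha)\,w(\nu)\,\|\mu-\nu\|^{1/24}\qquad\text{if }\mu\le2\nu.\tag{13}$$

For general $\mu,\nu$, let $\nu_i=\nu+2^{-i}(\mu-\nu)$. Then $\nu_0=\mu$, $\nu_i\to\nu$, $\nu_i\le2\nu_{i+1}$ and $w(\nu_i)\le w(\mu)+w(\nu)$. Apply (13) to each pair $(\nu_i,\nu_{i+1})$ and sum the geometric series. Interchanging $\mu$ and $\nu$ gives (11). $\square$

## 4. Main results

**Lemma 4.1.** $\sup_\alpha N_\alpha<\infty$.

**Proof.** The function $H(\pi)=\bar V_\alpha(\pi)+\pi(\mathscr V)$ is concave on $\mathscr P_0(S)$ and has infimum zero. In particular $\bar V_\alpha\ge-w$, so only an upper bound is needed.

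*Laws with compact support and bounded density.* Choose $\nu$ with $H(\nu)\le1/4$, and let $u$ attain the minimum in (7) at $\nu$. Since $(1-\alpha)V_\alpha\le1/2$, we have $\phi V_\alpha(\nu,u)\le V_\alpha(\nu)+1/2$. Adding the first inequality of (3) gives

$$0\le\phi H(\nu,u)\le b\,\nu(B)-1/4.$$

Thus $\nu(B)\ge1/(4b)$ and $\phi H(\nu,u)\le b$.

Let $\rho$ be a law carried by a compact set $K$, with density at most $2\|\varphi\|_\infty$. Then

$$\bar q_{\nu,u}(y)\,F(\nu,u,y)\ge\psi(y)\,\rho,\qquad\text{where}\quad\psi(y)=\frac{\min_{B\times U\times K}\varphi(\cdot,\cdot,\cdot,y)}{8b\|\varphi\|_\infty}>0.$$

Because $H$ is concave and nonnegative, $\pi\ge c\rho$ with $c\ge0$ implies $H(\pi)\ge cH(\rho)$. Hence $b\ge\phi H(\nu,u)\ge\eta(\psi)H(\rho)$, and

$$\bar V_\alpha(\rho)\le C_K:=b/\eta(\psi).\tag{14}$$

*General laws.* Fix $\mu\in\mathscr P_0(S)$, any $u\in U$, and a small $\varepsilon>0$. The constants $C$ below do not depend on $\varepsilon$. Put $\mu_n=\mu P_u^n$ and

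$$T=\lceil\mu(\mathscr V_\varepsilon)/\varepsilon\rceil\le1+\min\{w(\mu)/\varepsilon,\ w(\mu)^2\}.$$

Summing (4) gives

$$\sum_{n=1}^T\mu_n(K_\varepsilon^c)\le\mu(\mathscr V_\varepsilon)+b\varepsilon(T+1)\le(1+2b)\varepsilon T.$$

So some $n\in\{1,\dots,T\}$ has $\mu_n(K_\varepsilon^c)\le(1+2b)\varepsilon\le1/2$.

Let $\rho=\mu_n(\,\cdot\mid K_\varepsilon)$. Its density is at most $2\|\varphi\|_\infty$, and

$$\|\rho-\mu_n\|\le C\varepsilon,\qquad w(\rho)^2\le2w(\mu_n)^2\le2(w(\mu)^2+bT)\le Cw(\mu)^2.$$

By (8), (11) and (14),

$$\bar V_\alpha(\mu)\le T+\bar V_\alpha(\mu_n)\le1+\frac{w(\mu)}\varepsilon+C_{K_\varepsilon}+C\varepsilon^{1/24}(1+N_\alpha)\,w(\mu).$$

Fix $\varepsilon$ so that $C\varepsilon^{1/24}\le1/2$. Dividing by $w(\mu)\ge1$ and taking the supremum gives

$$N_\alpha\le2+1/\varepsilon+C_{K_\varepsilon}+N_\alpha/2.$$

Since $N_\alpha$ is finite, the lemma follows. $\square$

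**Theorem 4.1.** *Suppose that $\varphi$ is bounded, continuous and strictly positive, $U$ is compact, $k$ is bounded and continuous, and (3) holds.*

(i) *There are $V^*\in C(\mathscr P_0(S))$ and $\beta\in\mathbb R$ such that*

$$V^*(\pi)=\min_u\,[\bar k(\pi,u)-\beta+\phi V^*(\pi,u)],\qquad\pi\in\mathscr P_0(S).\tag{15}$$

*The function $V^*$ is concave and $|V^*|\le Cw$. For every initial law, $\beta$ is the infimum of (2) over wide sense admissible controls.*

(ii) *There is a Borel map $v:\mathscr P_0(S)\to U$ attaining the minimum in (15). For any such $v$ and any $\pi_0\in\mathscr P_0(S)$, the control $Z_n=v(\pi_n)$ is optimal. Conversely, if $(\pi_n,Z_n)_{n\ge0}$ is an optimal stationary pair in $\mathscr P_0(S)\times U$, then almost surely*

$$Z_n\in\operatorname{Argmin}\,[\bar k(\pi_n,\cdot)+\phi V^*(\pi_n,\cdot)].$$

**Proof.** *The equation.* Write (7) as

$$\bar V_\alpha(\pi)=\min_u\,[\bar k(\pi,u)-(1-\alpha)m_\alpha+\alpha\,\phi\bar V_\alpha(\pi,u)].\tag{16}$$

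By Lemma 4.1, $|\bar V_\alpha|\le Cw$ and the constant in (11) is uniform in $\alpha$. Apply (11) to the coupled laws in (6). The Cauchy–Schwarz and Jensen inequalities, with (5), give

$$|\phi\bar V_\alpha(\pi,u)-\phi\bar V_\alpha(\pi',u')|\le C\,(w(\pi)+w(\pi'))\,\|q_{\pi,u}-q_{\pi',u'}\|_1^{1/24}.$$

So the functions $\phi\bar V_\alpha$ are equicontinuous on each compact set $\mathscr K_r\times U$. By (16), the functions $\bar V_\alpha$ are equicontinuous on each $\mathscr K_r$.

The Arzelà–Ascoli theorem and a diagonal argument give a sequence $\alpha\to1$ along which $(1-\alpha)m_\alpha\to\beta$ and $\bar V_\alpha\to V^*$ uniformly on each $\mathscr K_r$. The limit is concave, belongs to $C(\mathscr P_0(S))$, and satisfies $|V^*|\le Cw$. By (5) and dominated convergence, $\phi\bar V_\alpha\to\phi V^*$ pointwise. Equicontinuity makes this convergence uniform on each $\mathscr K_r\times U$. Passing to the limit in (16) gives (15). The bracket in (15) is Borel in $\pi$ and continuous in $u$, so $v$ exists.

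*Optimality.* Let

$$\Phi(\pi,u)=\bar k(\pi,u)-\beta+\phi V^*(\pi,u)-V^*(\pi)\ge0.$$

For $\pi_0\in\mathscr P_0(S)$ and any control, telescoping and (5) give

$$\frac1n\sum_{m<n}E\big[\Phi(\pi_m,Z_m)-\bar k(\pi_m,Z_m)+\beta\mid\pi_0\big]=\frac{E[V^*(\pi_n)\mid\pi_0]-V^*(\pi_0)}n\longrightarrow0.\tag{17}$$

Hence (2) is at least $\beta$, with equality when $Z_n=v(\pi_n)$.

For each fixed control, (2) is 1-Lipschitz in the initial law for the total variation norm. The same is then true of its infimum. Since $\mathscr P_0(S)$ is dense in $\mathscr P(S)$ for that norm, the optimal cost is $\beta$ for every initial law.

*The converse.* For an optimal stationary pair, $\pi_0$ is random and $E\bar k(\pi_0,Z_0)=\beta$. Replace $\Phi$ by $\Phi\wedge1$ on the left of (17). The resulting random variables are uniformly bounded, and their upper limit is at most zero a.s. By stationarity, each has expectation $E[\Phi(\pi_0,Z_0)\wedge1]$. Fatou's lemma shows that this expectation is zero. Thus $\Phi(\pi_n,Z_n)=0$ a.s. for every $n$. $\square$

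**Remark.** (i) The equicontinuity estimate of Borkar and Budhiraja (2004) also depends on a bound for $\pi(\hat{\mathscr V})$. Weak continuity on all of $\mathscr P_0(S)$, without such a bound, can fail for every solution of (15), even under all of their hypotheses.

To see this, let $U$ and $W$ be single points, $k(x)=\tanh x$, and $X_{n+1}=X_n/2+\xi_{n+1}$ with i.i.d. standard normal noise. Then (3) holds with $\mathscr V=|x|$ and $\hat{\mathscr V}=4|x|$. Equation (15) reads $V(\pi)=\pi(k)-\beta+V(\pi P)$, and evaluating it at the invariant law $\gamma$ gives $\beta=0$. If $V$ were weakly continuous at $\gamma$, iteration would give

$$V((1-\varepsilon)\gamma+\varepsilon\delta_x)-V(\gamma)=\varepsilon\sum_{n\ge0}P^nk(x).$$

For $x>0$ the terms are nonnegative, and each tends to 1 as $x\to\infty$. So we can let $\varepsilon\to0$ and choose $x=x(\varepsilon)$ to keep the right side above 1. This contradicts continuity at $\gamma$.

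(ii) There is a further reason to avoid the pseudo-atom. In the construction of Borkar and Budhiraja (2004), the common control reads the observations of only one of the two chains. Cancelling the costs after the hitting time calls for equality of the laws of the two *state–control pairs*. This does not follow from equality of the laws of the states, and we do not see how to justify it. The proof above does not use that step.
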